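# Unbiased Sparsification under a Pathwise Tolerance: The Loewner Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability vector $p$ is often replaced by an unbiased random probability vector $Q$ with at most $m$ nonzero coordinates. Wang and Li (2026) found the best Loewner bound on $\operatorname{Cov}(Q)$ when $d$ linear statistics must be kept exactly. They left open the curve when every draw only has to satisfy $\|A(Q-p)\|\le\varepsilon$. We determine this curve for every Euclidean tolerance and every spectrum of the statistics, up to $2\ln(m+1)+15$ atoms of budget. For standardized statistics the feasibility threshold drops from $d+1$ atoms to about $d/(1+\varepsilon^2)$. At $m=d+1$, any fixed positive tolerance lowers the variance factor from $1$ to $O(1/d)$. The lower bound also covers biased estimators that meet the tolerance only in mean square. The main tool is a rounding theorem that enforces mean-square bounds on every draw, with no loss in the bounds and a logarithmic number of extra atoms for each.

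## 1 Introduction

Attention rows, data weights and survey weights are often replaced by sparse random surrogates. The surrogate should be unbiased, and it should be accurate for responses that are revealed later. A few known statistics $Ap$ should also be accurate on the particular draw that is used.

Wang and Li (2026) study the case $AQ=Ap$. With $k$ coordinates, budget $m$ and $d$ effective constraints, their optimal variance factor is
$$h_{k-d,m-d}=\frac{k-m}{(m-d)(k-d-1)}.$$
Every constraint thus costs a whole atom. Their extremal instances spend these atoms on coordinates of vanishing mass, which a tolerance would allow one to discard. In their Section 8 they pose the curve under a pathwise tolerance as an open problem.

**How to measure quality under a tolerance.** We ask for $\operatorname{Cov}(Q)\preceq c\,C_p$, where $C_p$ is the covariance of one categorical draw, and for $\|A(Q-p)\|_2\le\varepsilon$ on every draw. At $\varepsilon=0$ this is equivalent to the guarantee of Wang and Li (Proposition 1).

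**Answer.** Suppose the statistics are standardized, $AC_pA^\top=I_d$, and let $k\to\infty$. Up to a shift of $m$ by $O(\log m)$, the optimal factor is
$$c=\left(\frac{1+\varepsilon^2}{\varepsilon\sqrt d+\sqrt{(1+\varepsilon^2)m-d}}\right)^{2}\qquad\text{for }\ \frac d{1+\varepsilon^2}<m\le\frac d{\varepsilon^2}.\tag{1}$$
Above this range it is $1/m$. Below it, some instances admit no law. At $\varepsilon=0$, formula (1) gives $1/(m-d)$. Theorem 1 covers finite $k$ and arbitrary $A$.

For example, take $d=4000$ and $c=10^{-3}$. Exact protection needs $5000$ atoms in the worst case for large $k$. With $\varepsilon=1$, our law uses at most $2030$, and $2000$ are necessary for large $k$.

**Contributions.**

1. **The curve under a tolerance (Theorem 1).** The worst-case budget lies between an explicit number $\beta$ and $\beta+2\ln(\beta+1)+15$.
2. **From mean square to every draw (Theorem 2).** For an arbitrary covariance target, any $L$ quadratic errors can be held below their mean-square bounds on every draw. This adds $O((L+1)\log m)$ atoms to an explicit relaxed budget.
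3. **A converse for all sparse estimators (Theorem 3).** Bias, signed weights and a merely mean-square tolerance cannot bring the worst-case budget below $\beta$.
4. **Peaked weights (Corollary 7).** We bound the budget of each individual instance from both sides.

The additive gap in Theorem 1 remains open. In particular, at $\varepsilon=0$ the exact formula of Wang and Li is more precise than ours.

## 2 Problem and comparator

Let $p\in\mathbb R^k$ be a probability vector with positive entries, and let $A$ have $k$ columns. Vector norms are Euclidean. Put
$$D_p=\operatorname{diag}(p),\qquad C_p=D_p-pp^\top,\qquad C_{p\mid A}=C_p-C_pA^\top(AC_pA^\top)^\dagger AC_p .$$
A random probability vector $Q$ is *$\varepsilon$-admissible at budget $m$* if
$$\mathbb EQ=p,\qquad \|A(Q-p)\|\le\varepsilon\ \text{ a.s.},\qquad|\operatorname{supp}Q|\le m\ \text{ a.s.}$$

The *spectrum* of the instance is the list $\alpha\in\mathbb R_+^{k-1}$ of the $d$ nonzero eigenvalues of $AC_pA^\top$, padded with zeros. These are also the eigenvalues of the compression of $D_p^{1/2}A^\top AD_p^{1/2}$ to $(\sqrt p)^\perp$. We write $v_1,\dots,v_{k-1}$ for corresponding orthonormal eigenvectors.

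**The comparator.** A bound against $C_{p\mid A}$ would force $AQ=Ap$, so we compare with $C_p$. The protected statistics still act as control variates.

**Proposition 1 (What the guarantee gives).** *Let $Q$ be $\varepsilon$-admissible with $\operatorname{Cov}(Q)\preceq cC_p$. For all $g$ and $\lambda$,*
$$\sqrt{\operatorname{Var}(g^\top Q)}\le\sqrt{c\,(g-A^\top\lambda)^\top C_p(g-A^\top\lambda)}+\varepsilon\|\lambda\|.$$
*For a $0$-admissible law, the bounds $\operatorname{Cov}(Q)\preceq cC_p$ and $\operatorname{Cov}(Q)\preceq cC_{p\mid A}$ are equivalent.*

*Proof.* Write $g=(g-A^\top\lambda)+A^\top\lambda$ and use the triangle inequality in $L_2$. For the second claim, the minimum over $\lambda$ of the quadratic form is $g^\top C_{p\mid A}g$, and $C_{p\mid A}\preceq C_p$. ∎

## 3 The Loewner curve under a tolerance

For $c>0$ and $\varepsilon\ge0$ define
$$\beta=\beta(\alpha,\varepsilon,c)=\min\Big\{t^2+\sum_{j=1}^{k-1}(1-z_j)^2:\ t\ge0,\ \ 0\le z_j\le t\sqrt c,\ \ \sum_j\alpha_jz_j^2\le t^2\varepsilon^2\Big\}.\tag{2}$$
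This is a convex program, and $\beta\le k-1$.

**Theorem 1 (The curve under a tolerance).** *Every instance with spectrum $\alpha$ has a finitely supported $\varepsilon$-admissible law with $\operatorname{Cov}(Q)\preceq cC_p$ and*
$$|\operatorname{supp}Q|\le\beta+2\ln(\beta+1)+15\quad\text{a.s.}$$
*For every budget $m<\beta$, some instance with spectrum $\alpha$ has no $\varepsilon$-admissible law with this covariance bound.*

**Corollary 2 (Standardized statistics).** *Let $AC_pA^\top=I_d$ with $d\ge1$. Put $r=k-d-1$ and $\bar\varepsilon=\min\{\varepsilon,\sqrt{cd}\}$. Then*
$$\beta=\begin{cases}\dfrac{k-1+r(\sqrt{cd}-\bar\varepsilon)^2}{1+\bar\varepsilon^2+rc}&\text{if }\ \bar\varepsilon(\sqrt{cd}-\bar\varepsilon)\le1,\\[3mm]\dfrac d{1+\varepsilon^2}&\text{otherwise.}\end{cases}$$

The computation is in Appendix A.3. As $k\to\infty$ the first expression tends to
$$\frac1c+\Big(\sqrt d-\frac{\varepsilon}{\sqrt c}\Big)_+^2,$$
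and solving for $c$ gives (1). For fixed $0<\varepsilon\le1$ and $d\to\infty$, the budget $d+1$ therefore supports the factor $(1+o(1))(1+\varepsilon^2)^2/(4\varepsilon^2d)$. Exact protection has worst-case factor $1$ at this budget.

At $\varepsilon=0$ we get $\beta=d+r/(1+rc)$. The condition $h_{k-d,m-d}\le c$ reads $m\ge d+(r+1)/(1+rc)$, which differs from $\beta$ by at most one atom.

### 3.1 Comparison with the closest results

| Result | Constraint on every draw | Variance factor at budget $m$ |
|---|---|---|
| Zhang (2026), Thm. G.1 | none | $h_{k,m}$, for one quadratic form |
| Haverbeck et al. (2026), Prop. A.3 | $d$ exact constraints | $20/(9(m-2d-2))$ |
| Wang and Li (2026), Thm. 1 | $d$ exact constraints | $h_{k-d,m-d}$, optimal |
| Ercan (2026), Thm. 1.6 | $\ell_\infty$ error below $6.84\rho/m$, for features of diameter $\rho$ | $5.569/m$, with a ridge refinement |
| **This paper** | $\Vert A(Q-p)\Vert_2\le\varepsilon$, for any $A$ and $\varepsilon$ | optimal up to $O(\log m)$ atoms |

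Ercan's law has equal weights and further concentration properties, which ours does not claim. Its tolerance is tied to the diameter of the features.

We use the theorem of Wang and Li once, in the following form.

> **Exact protection (Wang and Li, 2026, Theorem 1).** If $d\le k-2$ and $1\le M\le k-d$ is an integer, there is a finitely supported $0$-admissible law at budget $d+M$ with $\operatorname{Cov}(Q)\preceq h_{k-d,M}C_{p\mid A}\preceq D_p/M$.

### 3.2 How the curve is attained

For $q\in\mathbb R^n_+$, a matrix $U\in\mathbb R^{n\times n}$, a nonnegative diagonal matrix $T$ and $\kappa\ge1$, put
$$\operatorname{size}_\kappa(q,U,T)=\kappa\|Tq\|^2+\|I-TU\|_F^2 .$$
We think of $UU^\top$ as covariance that may still be spent, and of the size as a fractional count of atoms. At $T=0$ the size is $n$. For $n=1$ and $U\ge0$, the minimum of $\operatorname{size}_1$ over $T$ is $q^2/(q^2+U^2)$. This is the least probability of being nonzero for a variable with mean $q$ and variance $U^2$.

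**Theorem 2 (From mean square to every draw).** *Let $p\in\mathbb R_+^k$, let $\Sigma=U_0U_0^\top$, and let $s\ge\max\{1,\operatorname{size}_1(p,U_0,T_0)\}$ for some $T_0$. Let $W_1,\dots,W_L\succeq0$. There is a finitely supported $Q\ge0$ with $\mathbb EQ=p$ and $\operatorname{Cov}(Q)\preceq\Sigma$ such that every realization satisfies*
$$(Q-p)^\top W_l(Q-p)\le\operatorname{tr}(W_l\Sigma)\quad(l\le L),\qquad|\operatorname{supp}Q|\le s+(L+1)(\ln s+7).$$

The overhead must grow linearly in $L$. Take $p=\mathbf 1$, $\Sigma=(1-\delta)I$ and $W_l=e_le_l^\top$ for $l\le k$. Then $s=k/(2-\delta)$ is allowed for $k\ge2$, but no coordinate can vanish.

By convex separation (Appendix A.2), Theorem 2 follows from a deterministic statement about $\ell=L+1$ quadratics.

**Proposition 3 (Simultaneous rounding).** *Let $p,U_0,s$ be as in Theorem 2. For $l\le\ell$ let $f_l(x)=x^\top H_lx+(\text{affine in }x)$, with all $H_l\succeq0$ and at least one $H_l\succ0$. Suppose $f_l(p)+\operatorname{tr}(U_0^\top H_lU_0)\le0$ for all $l$. Then some $x\ge0$ has $f_l(x)\le0$ for all $l$ and $|\operatorname{supp}x|\le s+\ell(\ln s+7)$.*

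*Construction.* A *state* consists of a set $S\subseteq[k]$ and a triple $(q,U,T)$ indexed by $S$, extended by zero outside $S$. Its errors are
$$F_l=f_l(q)+\operatorname{tr}(U^\top H_lU).$$
For $\kappa>1$ and a large penalty parameter $\omega$, we minimize over all states the energy
$$\mathcal E_\kappa=\operatorname{size}_\kappa(q,U,T)+\frac1\omega\sum_{l=1}^\ell e^{\omega F_l}.$$

**Lemma 4 (Interior minimizers).** *The energy has a minimizer with $q_i>0$ for all $i\in S$.*

The proof is in Appendix A.1. We raise $\kappa$ gradually from near $1$, and then convert the last minimizer into a sparse vector. There are two obstacles.

*Obstacle 1: the errors couple all coordinates.* Rounding one coordinate changes every $F_l$. However, only $\ell$ directions change these errors to first order. The second-order condition on the remaining directions forces a minimizer to be almost fully rounded.

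**Lemma 5 (Trace inequality).** *At a minimizer as in Lemma 4, the matrix $Z=TU$ is symmetric with eigenvalues $z_j\in[0,1)$, and*
$$\kappa\|Tq\|^2=\sum_jz_j(1-z_j),\qquad\|Tq\|^2\le\frac\ell{\kappa-1}.$$

*Proof.* Freeze the multipliers $\theta_l=e^{\omega F_l}>0$ at the minimizer. On $\mathbb R^S$ write
$$\sum_l\theta_lf_l(x)=x^\top Hx-2b^\top x+\text{const},\qquad H\succ0.$$
For fixed $T$, the Lagrangian $\operatorname{size}_\kappa+\sum_l\theta_lF_l$ is strictly convex in $(q,U)$. With $D=T^2$, its unconstrained minimizer and its minimum, up to a constant, are
$$q=(H+\kappa D)^{-1}b,\qquad U=(H+D)^{-1}T,\tag{3}$$
$$J(D)=\operatorname{tr}\big(H(H+D)^{-1}\big)-b^\top(H+\kappa D)^{-1}b .$$
At our state the energy and the Lagrangian have the same gradient in $(q,U)$. It vanishes because $q>0$, so our state satisfies (3).

Put $R=(H+D)^{-1}$, $R_\kappa=(H+\kappa D)^{-1}$, $N=RHR$ and $B=TH^{-1}T\succeq0$. The identity $RT=H^{-1}T(I+B)^{-1}$ and its analogue for $R_\kappa$ give
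$$Z=TRT=B(I+B)^{-1},\qquad TNT=Z(I-Z),\qquad Z_\kappa:=\kappa TR_\kappa T=\kappa B(I+\kappa B)^{-1}.\tag{4}$$

Now let $\Delta=\operatorname{diag}(\delta)$, with $\delta_i=0$ whenever $T_{ii}=0$. Replace $D$ by $D+\sigma\Delta$ and $T$ by its square root, and define $q,U$ by (3). For small $|\sigma|$ this is a smooth curve of states. Along it,
$$0\le\mathcal E_\kappa(\sigma)-\mathcal E_\kappa(0)=J(D+\sigma\Delta)-J(D)+O\big(\|F(\sigma)-F(0)\|^2\big).\tag{5}$$
Expanding the two inverses, with $\circ$ the entrywise product,
$$J(D+\sigma\Delta)-J(D)=\sigma\sum_i\delta_i(\kappa q_i^2-N_{ii})+\sigma^2\big[\delta^\top(R\circ N)\delta-\kappa^2q^\top\Delta R_\kappa\Delta q\big]+O(\sigma^3).$$
The remainder in (5) is $O(\sigma^2)$, so the linear term vanishes. Hence
$$N_{ii}=\kappa q_i^2\quad\text{whenever }T_{ii}>0.\tag{6}$$
With (4) this gives $\kappa\|Tq\|^2=\operatorname{tr}Z(I-Z)$.

Next take $\delta_i=T_{ii}\zeta_i/(\sqrt\kappa\,q_i)$ for $\zeta\in\mathbb R^S$. The bracket becomes $\zeta^\top(Y-Z_\kappa)\zeta$, where
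$$Y_{ij}=\frac{Z_{ij}N_{ij}}{\kappa q_iq_j}.$$
The Schur product theorem gives $Y\succeq0$. Also $\operatorname{tr}Y=\operatorname{tr}Z$, by (6) and because $Z_{ii}=0$ when $T_{ii}=0$.

The condition $F'(0)=0$ defines a subspace of $\zeta$ of codimension at most $\ell$. Let $\Pi$ be its orthogonal projection. On this subspace the remainder in (5) is $O(\sigma^4)$, so $\Pi(Y-Z_\kappa)\Pi\succeq0$. Since $Z_\kappa\preceq I$,
$$\operatorname{tr}Z=\operatorname{tr}Y\ge\operatorname{tr}(\Pi Y)\ge\operatorname{tr}(\Pi Z_\kappa)\ge\operatorname{tr}Z_\kappa-\ell .$$
On the other hand, (4) gives
$$Z_\kappa-Z=(\kappa-1)B(I+B)^{-1}(I+\kappa B)^{-1}\succeq\frac{\kappa-1}\kappa\,Z(I-Z).$$
Taking traces yields $\ell\ge(\kappa-1)\|Tq\|^2$. ∎

*Obstacle 2: a small size is not yet a small support.* Eigenvalues of $Z$ near one contribute little to the size, but their coordinates have not been removed. Once $\|Tq\|$ is small, exact protection removes almost all of them cheaply enough for a union bound.

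**Lemma 6 (Landing).** *Let a state have $q>0$ on $S$, a symmetric $Z=TU$ with eigenvalues $z_j$, and $\|Tq\|^2<1/4$. Then some $x\ge0$ has $f_l(x)\le F_l$ for all $l$ and*
$$|\operatorname{supp}x|\le\#\{j:z_j<1/2\}+2\ell .$$

*Proof.* Let $E$ be the span of the eigenvectors of $Z$ with $z_j\ge1/2$, and put
$$E'=\{\xi\in E:\nabla f_l(q)^\top U\xi=0\text{ for all }l\}.$$
The map $U$ is injective on $E$. Thus $UE'$ has codimension $d'\le\#\{j:z_j<1/2\}+\ell$ in $\mathbb R^S$. If $d'+\ell\ge|S|$, take $x=q$.

Otherwise choose a positive diagonal $T'\succeq T$ with $\tau=\|T'q\|^2<1/4$. Define the probability vector $\pi_i=(T'q)_i^2/\tau$ and the change of variables $X_i=q_iQ_i/\pi_i$. The condition $X-q\in UE'$ consists of $d'$ linear equations in $Q-\pi$.

Apply exact protection to $\pi$ and these equations, with $M=\ell$. We obtain $X=q+U\xi\ge0$ with $\xi\in E'$, $\mathbb EX=q$ and $|\operatorname{supp}X|\le d'+\ell$.

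Since $T'X=\sqrt\tau D_\pi^{-1/2}Q$, we have $\operatorname{Cov}(T'X)\preceq(\tau/\ell)I$, and hence $\operatorname{Cov}(TX)\preceq(\tau/\ell)I$. From $Z\xi=T(X-q)$ and $\xi\in E$ it follows that $\mathbb E\xi\xi^\top\preceq(4\tau/\ell)I$.

The increment $f_l(X)-f_l(q)=\xi^\top U^\top H_lU\xi$ is nonnegative. By Markov's inequality it exceeds $\operatorname{tr}(U^\top H_lU)$ with probability at most $4\tau/\ell<1/\ell$. Some realization therefore satisfies all $\ell$ bounds. ∎

*Assembling the bounds.* Lemma 5 controls the growth of the minimal energy in $\kappa$.

*Proof of Proposition 3.* Let $\omega\ge20$ and $\Psi(\kappa)=\min\mathcal E_\kappa$. For $\kappa'>\kappa>1$, evaluate $\mathcal E_{\kappa'}$ at a minimizer of $\mathcal E_\kappa$ from Lemma 4. Lemma 5 gives
$$\Psi(\kappa')\le\Psi(\kappa)+\ell\,\frac{\kappa'-\kappa}{\kappa-1}.$$
Put $\kappa_0=1+\ell/s$ and $\kappa_1=1+9\ell/2$. The initial state $(p,U_0,T_0)$ gives $\Psi(\kappa_0)\le s+\ell+\ell/\omega$. Summing over finer and finer partitions of $[\kappa_0,\kappa_1]$,
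$$\Psi(\kappa_1)\le\bar\Psi:=s+\ell\big(1.05+\ln(9s/2)\big).$$

At the minimizer for $\kappa_1$, Lemma 5 gives
$$\|Tq\|^2\le\frac29,\qquad\sum_jz_j(1-z_j)\le\ell+\frac29,\qquad\sum_j(1-z_j)=\operatorname{size}_{\kappa_1}\le\bar\Psi .$$
The function $(1-z)+2z(1-z)$ is nonnegative on $[0,1]$ and at least $1$ on $[0,1/2]$. Lemma 6 thus yields $x_\omega\ge0$ with
$$|\operatorname{supp}x_\omega|\le\bar\Psi+4\ell+\frac49\le s+\ell(\ln s+7),$$
where we used $5.05+\ln4.5+4/9<7$.

The penalty term gives $f_l(x_\omega)\le F_l\le\omega^{-1}\ln(\omega\bar\Psi)$. One $f_l$ is coercive, so the points $x_\omega$ stay bounded as $\omega\to\infty$. Any limit point has the required properties. ∎

*Proof of Theorem 1.* Let $(t,z)$ attain (2). If $t=0$, then $\beta=k-1$ and $Q=p$ suffices. Otherwise put
$$T_0=tD_p^{-1/2},\qquad U_0=t^{-1}D_p^{1/2}\sum_jz_jv_jv_j^\top .$$
Then $\operatorname{size}_1(p,U_0,T_0)=t^2+1+\sum_j(1-z_j)^2=\beta+1$. The constraints in (2) show that $\Sigma=U_0U_0^\top$ satisfies $\Sigma\preceq cC_p$ and $\operatorname{tr}(A\Sigma A^\top)\le\varepsilon^2$.

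Apply Theorem 2 with $s=\beta+1$, $L=1$ and $W_1=A^\top A$. Since $\Sigma\mathbf 1=0$, the resulting $Q$ sums to one almost surely. The lower bound is Theorem 3 below. ∎

## 4 Unbiasedness and pathwise control are nearly free in the worst case

**Theorem 3 (The curve bounds every sparse estimator).** *Let $m$ be an integer with $1\le m<\beta(\alpha,\varepsilon,c)$. There is an instance with spectrum $\alpha$ for which no random $m$-sparse $Q\in\mathbb R^k$ with $\mathbf 1^\top Q=1$ satisfies both*
$$\mathbb E(Q-p)(Q-p)^\top\preceq cC_p\qquad\text{and}\qquad\mathbb E\|A(Q-p)\|^2\le\varepsilon^2 .$$

The instance comes from a diagonal rescaling of $I-\mathbf 1\mathbf 1^\top/m$. These matrices are the extremal locally positive semidefinite matrices of Blekherman et al. (2020).

*Proof.* Let $\mathcal P=\{\gamma\in[0,c]^{k-1}:\alpha^\top\gamma\le\varepsilon^2\}$. By duality (Appendix B) there is $\mu\in(0,\infty)^{k-1}$ with
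$$\sum_j\frac{\mu_j}{1+\mu_j}>m,\qquad\mu^\top\gamma\le1\quad\text{for all }\gamma\in\mathcal P.\tag{7}$$
Let $a=(\min_j\mu_j,\mu_1,\dots,\mu_{k-1})$ and
$$G=\operatorname{diag}(a)-\frac1m\sqrt a\,\sqrt a^{\,\top}.$$
By Cauchy–Schwarz, $x^\top Gx\ge0$ for every $m$-sparse $x$.

By (7), the equation $\sum_ia_i/(a_i+\lambda)=m$ has a solution $\lambda>1$. The positive unit vector $u$ with $u_i\propto\sqrt{a_i}/(a_i+\lambda)$ satisfies $Gu=-\lambda u$. Complete $u$ to an orthonormal eigenbasis by vectors $v_j$ with eigenvalues $\nu_j$. Since $G\preceq\operatorname{diag}(a)$, we can label them so that $\nu_j\le\mu_j$.

Set $p_i=u_i^2$, and let $A$ have the rows $\sqrt{\alpha_j}\,v_j^\top D_p^{-1/2}$. Then $AC_pA^\top=\operatorname{diag}(\alpha)$.

Suppose $Q$ satisfies both bounds, and put $x=D_p^{-1/2}Q$. Then $u^\top x=1$, and the numbers $\gamma_j=\mathbb E(v_j^\top x)^2$ form a point of $\mathcal P$. Therefore
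$$0\le\mathbb E\,x^\top Gx=-\lambda+\sum_j\nu_j\gamma_j\le-\lambda+1<0,$$
a contradiction. ∎

## 5 Beyond the worst case: peaked weights

Theorem 1 uses the scaling $T_0\propto D_p^{-1/2}$. Another scaling adapts to $p$. Put
$$n_p(c)=\sum_i\frac{p_i}{p_i+c},\qquad\tau=\min\Big\{1,\frac\varepsilon{\sqrt{c\operatorname{tr}(AC_pA^\top)}}\Big\},$$
with $\tau=1$ if $d=0$.

**Corollary 7 (Every instance).** *Let $m^*$ be the least budget at which $(p,A)$ has an $\varepsilon$-admissible law with $\operatorname{Cov}(Q)\preceq cC_p$. With $s=n_p(c)+(1-\tau)d+1$,*
$$n_p(c)\le m^*\le s+2\ln s+14 .$$

*Proof.* Cauchy–Schwarz gives $\mathbb P(Q_i\ne0)\ge p_i^2/\mathbb EQ_i^2\ge p_i/(p_i+c)$. Summing over $i$ proves the lower bound.

For the upper bound, put $v_0=\sqrt p$ and $\tau_0=0$. For $j\ge1$ let $\tau_j=\tau$ if $\alpha_j>0$, and $\tau_j=1$ otherwise. With $Z_0=\operatorname{diag}(c/(p_i+c))$, take
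$$U_0=\sqrt c\,D_p^{1/2}\sum_j\tau_jv_jv_j^\top,\qquad T_0=c^{-1/2}Z_0D_p^{-1/2}.$$
Convexity of the squared norm gives
$$\|I-T_0U_0\|_F^2=\sum_{j\ge0}\|(1-\tau_j)v_j+\tau_j(I-Z_0)v_j\|^2\le1+(1-\tau)d+\|I-Z_0\|_F^2 .$$
Moreover $\|T_0p\|^2+\|I-Z_0\|_F^2=n_p(c)$, so the size is at most $s$. The matrix $\Sigma=U_0U_0^\top$ satisfies $\Sigma\preceq cC_p$ and $\operatorname{tr}(A\Sigma A^\top)\le\varepsilon^2$. Apply Theorem 2 as before. ∎

**Reading the result.** Suppose $\varepsilon^2\ge c\operatorname{tr}(AC_pA^\top)$, so that the covariance bound implies the tolerance in mean square. Then $\tau=1$. On every instance, enforcing this tolerance on each draw costs only logarithmically many atoms, however large $d$ is.

## 6 Related work and conclusion

The cube method (Deville and Tillé, 2004) and sub-isotropic rounding (Bansal, 2019) keep linear constraints during rounding. We borrow the term "landing" from the former. The Gram–Schmidt walk design (Harshaw et al., 2024) trades covariate balance against a covariance bound for sign vectors.

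That few constraints leave few fractional variables is classical for separable problems (Aubin and Ekeland, 1976). Lemma 5 is a quantitative analogue for coupled quadratic constraints. The use of one ridge parameter per coordinate to induce sparsity is familiar from sparse Bayesian learning (Tipping, 2001; Wipf and Rao, 2004). Zhang (2026) and Wang and Li (2026) also pass from test quadratics to a single law by convex duality.

We have determined the budget for unbiased sparsification under a Euclidean pathwise tolerance up to an additive logarithm. We do not know whether the logarithm can be replaced by a constant. The proof uses a global minimizer and does not give a polynomial-time sampler. Sharp curves for non-Euclidean tolerances also remain open.

## References

- J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1976.
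- N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- G. Blekherman, S. S. Dey, K. Shu and S. Sun. Hyperbolic relaxation of $k$-locally positive semidefinite matrices. arXiv:2012.04031, 2020.
- J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.
- C. Harshaw, F. Sävje, D. A. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
- L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe and M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
- M. E. Tipping. Sparse Bayesian learning and the relevance vector machine. *JMLR*, 2001.
- Z. Wang and M. Li. Protected unbiased sparsification: a sharp Loewner curve. arXiv:2611.15247, 2026.
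- D. P. Wipf and B. D. Rao. Sparse Bayesian learning for basis selection. *IEEE Transactions on Signal Processing*, 2004.
- G. Zhang. Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254, 2026.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 4

*Existence.* Along a minimizing sequence every $F_l$ is bounded above. One $H_l$ is positive definite, so $q$ and $U$ are bounded. The size bounds $Tq$ and $TU$. Pass to a subsequence on which $S$ is fixed, $q$ and $U$ converge, and each $T_{ii}$ converges in $[0,\infty]$.

If $T_{ii}\to\infty$, then $q_i$ and row $i$ of $U$ tend to zero. Delete all such indices from $S$, along with their rows and columns of $U$. This removes nonnegative terms from the size, and deleting columns cannot increase any $F_l$. The limit is therefore a state of minimal energy.

*Positivity.* Take a minimizer with $|S|$ smallest, and suppose $q_i=0$ for some $i\in S$. Choose a unit vector $w$ such that row $i$ of $U$ is a multiple of $w^\top$, and put $U'=U(I-ww^\top)$. Row $i$ of $U'$ is zero and $U'U'^\top\preceq UU^\top$. Also
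$$\|I-TU'\|_F^2=1+\|(I-TU)(I-ww^\top)\|_F^2\le1+\|I-TU\|_F^2 .$$
Row $i$ contributes exactly $1$ to the left side. Deleting row and column $i$ thus gives a state on $S\setminus\{i\}$ of no larger energy, a contradiction. ∎

### A.2 Proof of Theorem 2

Let $\mathcal Y$ be the set of vectors $y=x-p$ for which $x\ge0$ satisfies the support bound and the $L$ quadratic bounds of the theorem. It is closed. It is nonempty by Proposition 3, applied with $\|y\|^2-\operatorname{tr}\Sigma$ as the extra quadratic. Put
$$\mathcal C=\operatorname{conv}\{(y,yy^\top):y\in\mathcal Y\}+\{(0,P):P\succeq0\}.$$
The theorem says that $(0,\Sigma)\in\mathcal C$.

*The set $\mathcal C$ is closed.* By Carathéodory's theorem, its points have the form $\big(\sum_aw_ay_a,\ \sum_aw_ay_ay_a^\top+P\big)$ with a fixed number of terms. Along a convergent sequence, each $w_a\|y_a\|^2$ is bounded. Pass to a subsequence on which each $w_a$ converges and each $y_a$ either converges or tends to infinity in norm. In the second case $w_a\to0$ and $w_ay_a\to0$, and we move the term $w_ay_ay_a^\top$ into $P$. The remaining terms converge, hence so does $P$, and the limit lies in $\mathcal C$.

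*Separation.* If $(0,\Sigma)\notin\mathcal C$, there are a vector $g$ and a symmetric $H$ with
$$\inf_{y\in\mathcal Y,\ P\succeq0}\big(g^\top y+y^\top Hy+\operatorname{tr}(HP)\big)>\operatorname{tr}(H\Sigma).$$
This forces $H\succeq0$. Adding a small multiple of $I$ makes $H\succ0$ and keeps the strict inequality. Apply Proposition 3 to the $L+1$ functions
$$g^\top y+y^\top Hy-\operatorname{tr}(H\Sigma),\qquad y^\top W_ly-\operatorname{tr}(W_l\Sigma)\quad(l\le L),$$
where $y=x-p$. It returns a point of $\mathcal Y$ that violates the strict inequality. ∎

### A.3 Proof of Corollary 2

Put $\eta=\bar\varepsilon^2/d\le c$ and fix $t$. By symmetry and convexity, the optimal $z_j$ in (2) is $\min\{1,t\sqrt\eta\}$ on the $d$ protected directions and $\min\{1,t\sqrt c\}$ on the others. Hence
$$\beta=\min_{t\ge0}\ t^2+d(1-t\sqrt\eta)_+^2+r(1-t\sqrt c)_+^2 .$$
This function of $t$ is convex. Its derivative at $1/\sqrt c$ is nonnegative exactly when $\bar\varepsilon(\sqrt{cd}-\bar\varepsilon)\le1$. In that case the positive parts can be dropped, and
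$$\beta=d+r-\frac{(d\sqrt\eta+r\sqrt c)^2}{1+d\eta+rc}=\frac{k-1+dr(\sqrt c-\sqrt\eta)^2}{1+d\eta+rc}.$$
Otherwise $\bar\varepsilon=\varepsilon$, the last term vanishes at the minimizer, and $\beta=d/(1+d\eta)=d/(1+\varepsilon^2)$. ∎

## Appendix B: Proof of (7)

Let $\mathcal M=\{\mu\in(0,\infty)^{k-1}:\sum_j\mu_j/(1+\mu_j)>m\}$. It is convex, and it is nonempty because $m<\beta\le k-1$.

Suppose no $\mu\in\mathcal M$ satisfies (7). The set $\mathcal P$ is compact and convex, so the minimax theorem (Sion, 1958) gives a single $\gamma\in\mathcal P$ with $\mu^\top\gamma\ge1$ for all $\mu\in\mathcal M$. In particular $\gamma\ne0$.

Let $t>0$ minimize $t^2+\sum_j(1-t\sqrt{\gamma_j})_+^2$, and put $z_j=\min\{1,t\sqrt{\gamma_j}\}$. Stationarity gives $t^2=\sum_jz_j(1-z_j)$. The pair $(t,z)$ is feasible in (2), so
$$\sum_j(1-z_j)=t^2+\sum_j(1-z_j)^2\ge\beta>m .$$
Put $\mu_j=(1-z_j)/z_j$, with the value $\infty$ when $\gamma_j=0$. Then
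$$\sum_j\frac{\mu_j}{1+\mu_j}=\sum_j(1-z_j)>m,\qquad\sum_{\gamma_j>0}\mu_j\gamma_j=\frac1{t^2}\sum_jz_j(1-z_j)=1 .$$
Multiply $\mu$ by a number slightly below one. Then replace its zero entries by small positive numbers and its infinite entries by large finite numbers. The result lies in $\mathcal M$ and has $\mu^\top\gamma<1$, a contradiction. ∎
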